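# Information Rates of Gaussian Process Methods for General Likelihoods and Arbitrary Designs

Claude

*Autonomous unpublished manuscript*

## Abstract

Van der Vaart and Van Zanten (2011) bounded the Kullback-Leibler risk of a Gaussian process (GP) posterior in terms of the concentration function of the prior. Their theorem requires normal errors and, for random design, sufficient smoothness. We prove a sharper bound, the sum of an $L_2$-approximation error and an effective dimension, for every centered GP with continuous sample paths and every design with independent covariates. It applies to a class of likelihoods that need be neither conjugate nor log-concave, including normal, Laplace and Student errors and logistic and probit classification. A matching lower bound holds when the effective dimension dominates. The likelihoods in the class have Kullback-Leibler divergence of at most quadratic growth, and this exponent is sharp. Under faster growth, as in Poisson regression with the logarithmic link, the risk can be unbounded at an infinitely smooth function in the support of the prior.

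**Keywords:** Bayesian learning, Gaussian prior, information rate, effective dimension, non-conjugate likelihood, random design

## 1. Introduction

We begin with the model and the performance criterion, then review what is known and describe what is added here.

### 1.1 Gaussian Process Regression

Let $(p_\theta:\theta\in\mathbb R)$ be a family of probability densities on a space $\mathcal Y$. We observe independent pairs $Z_i=(X_i,Y_i)$, $i\le n$. The covariate $X_i$ has distribution $G_i$ on a compact metric space $\mathcal X$, and given $X_i$ the response $Y_i$ has density $p_{f(X_i)}$. Put $G=n^{-1}\sum_iG_i$. Equal $G_i$ give a random design, and point masses give a fixed design.

The prior $\Pi$ on $f$ is the law of a centered GP $W$ with continuous sample paths. The posterior is
$$d\Pi_n(f)\propto\prod_{i=1}^np_{f(X_i)}(Y_i)\,d\Pi(f).$$
It is Gaussian if $p_\theta$ is the $N(\theta,\sigma^2)$ density. For other likelihoods it usually has no closed form, and it may be multimodal.

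### 1.2 Quantifying Performance

Suppose the data come from a bounded measurable function $f_0$. We study the *risk*
$$\mathrm E_{f_0}\int K(f)\,d\Pi_n(f),\qquad K(f)=\int KL\big(p_{f_0(x)},p_{f(x)}\big)\,dG(x),\tag{1}$$
where $KL$ is the Kullback-Leibler divergence. For normal errors $K(f)=\|f-f_0\|_2^2/(2\sigma^2)$, with $\|\cdot\|_2$ the norm of $L_2(G)$.

The risk dominates the Kullback-Leibler error of the predictive density. The information criterion of Barron (1999) is the Cesàro average of these prediction errors. Seeger et al. (2008) bounded that average for $f_0$ in the reproducing kernel Hilbert space (RKHS) $\mathbb H$ of the prior, allowing log-likelihoods with a bounded second derivative.

Van der Vaart and Van Zanten (2011) bounded (1) itself, for normal errors. Their bound uses
$$\phi_{f_0}(\varepsilon)=\inf_{h\in\mathbb H:\|h-f_0\|_\infty<\varepsilon}\|h\|_{\mathbb H}^2-\log\Pi\big(\|f\|_\infty<\varepsilon\big),\qquad\psi_{f_0}^{-1}(n)=\sup\{\varepsilon:\phi_{f_0}(\varepsilon)\ge n\varepsilon^2\}.$$
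For fixed design they show that the risk is $O(\psi_{f_0}^{-1}(n)^2)$. Their Theorem 2 gives the same order for random design on $[0,1]^d$ under three further conditions: the design density is bounded away from zero and infinity, the sample paths are $\alpha$-Hölder, and $\psi_{f_0}^{-1}(n)\le n^{-d/(4\alpha+2d)}$. For Matérn priors the last condition asks that both prior and truth have regularity above $d/2$. Without it their bound is larger and need not tend to zero.

### 1.3 Role of Smoothness and Normality

Hypothesis tests control bounded losses, such as the Hellinger distance (Ghosal et al., 2000; Van der Vaart and Van Zanten, 2008a). The loss $K$ is unbounded, and a posterior draw can make it large by taking large values on a small set. A rough prior does not penalize such draws enough for the usual argument to exclude them. General devices for passing from Hellinger to Kullback-Leibler loss need integrability of the likelihood ratios or a witness condition (Wong and Shen, 1995; Grünwald and Mehta, 2020). Such conditions typically do not hold uniformly over the support of a GP.

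For normal errors one can instead use that the posterior mean is a kernel ridge estimator. Building on Fischer and Steinwart (2020), Rosa (2025) obtained $L_2$-contraction in probability without the threshold $d/2$, assuming polynomially decaying eigenvalues and an embedding property. This covers Matérn priors with design densities bounded above and below. Leave-one-out arguments bound the expected error of the ridge estimator under weaker assumptions (Zhang, 2003; Mourtada and Rosasco, 2022). For fixed design, a normal likelihood and $f_0\in\mathbb H$, Flynn (2025) bounded the posterior risk by a quantity of the order of the effective dimension. These results concern squared loss and do not give bounds on (1) for other likelihoods.

### 1.4 Contributions

Theorem 1 improves the random design theorem of Van der Vaart and Van Zanten (2011) in several respects at once. It drops the three extra conditions, replaces normality by a Lipschitz condition on the square root of the negative log-likelihood, and controls higher moments of the loss. Its rate is never of larger order than $\psi_{f_0}^{-1}(n)^2$, and can be smaller by a factor $\log n$. For normal errors the first-moment bound has the form familiar from ridge regression. The main novelty is that it holds without conjugacy or convexity, for the ordinary, untruncated posterior.

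Theorem 3 shows that the rate is exact when the effective dimension dominates the approximation error. We do not claim a matching lower bound in the opposite case.

Theorem 4 shows that no such theorem is possible if the divergence grows faster than quadratically. Barron (1999) turned to Cesàro averages because the risk can behave irregularly. For GP priors, quadratic growth turns out to be the borderline for this behaviour.

### 1.5 Notations and Definitions

The unit ball of $\mathbb H$ is $\mathbb H_1$. Let $(e_j)$ be an orthonormal basis of $\mathbb H$ that is orthogonal in $L_2(G)$. The numbers $\lambda_j=\|e_j\|_2^2$ are summable, and the nonzero ones are the nonzero eigenvalues of the covariance operator on $L_2(G)$. For $\mu>0$ and $a\in L_2(G)$ define
$$A_\mu(a)=\min_{h\in\mathbb H}\big(\mu\|h-a\|_2^2+\|h\|_{\mathbb H}^2\big),\qquad N_\mu=\sum_j\frac{\mu\lambda_j}{1+\mu\lambda_j},\qquad D_\mu=\frac12\sum_j\log(1+\mu\lambda_j).$$
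We call $N_n$ the *effective dimension* and set
$$R_n=1+A_n(f_0)+N_n.$$
The Hölder and $L_2$-Sobolev spaces on $[0,1]^d$ are denoted by $C^\beta$ and $H^\beta$. The symbols $\lesssim$ and $\asymp$ denote inequality and equality up to constant factors, and $C$ may change from line to line.

## 2. General Results

This section contains the upper bound, the lower bound and the counterexample. All proofs are in Section 4.

### 2.1 Upper Bound

Fix $B\ge1$ and $r>2$. Of the prior and the truth we assume only that
$$\mathrm E\|W\|_\infty^2\le B^2,\qquad\|f_0\|_\infty\le B.\tag{2}$$
By Fernique's theorem, every continuous GP and bounded $f_0$ satisfy this for some $B$. The conditions on the likelihood are as follows.

**(L1)** For some choice of the dominating measure, $p_\theta(y)=e^{-s(\theta,y)^2}$, where $s\ge0$ and $|s(a,y)-s(b,y)|\le L|a-b|$ for a constant $L>0$.

**(L2)** $\sup_{|\theta|\le B+1}\mathrm E_\theta\,s(\theta,Y)^r<\infty$.

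**(L3)** For some measurable $T:\mathcal Y\to[0,1]$, the function $\tau(\theta)=\mathrm E_\theta T(Y)$ has a continuous, strictly positive derivative on $\mathbb R$.

Losses with a Lipschitz square root are known from the theory of optimistic rates (Srebro et al., 2010; Zhou et al., 2023).

**Example 1** Suppose $\ell(\theta,y)=-\log p_\theta(y)$ is nonnegative and locally Lipschitz in $\theta$, with $\theta$-derivative satisfying $\dot\ell^2\le C(\ell+\omega(y))$ almost everywhere, for some $\omega\ge1$. Multiplying the dominating measure by $e^\omega$ gives (L1) with $s=\sqrt{\ell+\omega}$.

- If $\ell\ge0$ and $\ddot\ell\le C$, then $0\le\ell(\theta-\dot\ell/C,y)\le\ell-\dot\ell^2/(2C)$, so $\omega=1$ works. After rescaling the dominating measure this covers normal, logistic, Student and Cauchy errors, errors that are finite mixtures of normals, and logistic and probit classification.
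- Errors with density proportional to $e^{-|x|^\rho}$, $1\le\rho\le2$, also satisfy the inequality with $\omega=1$.
- For Poisson responses with mean $\log(1+e^\theta)$, and negative binomial responses with mean $e^\theta$ and fixed dispersion, $|\dot\ell|\lesssim1+y$. Take $\omega(y)=(1+y)^2$.

In all these cases (L2) holds for every $B$ and $r$, and (L3) holds with $T(y)=1\{y>0\}$.

**Theorem 1** *Assume (2) and (L1)–(L3). There is a constant $C$, depending only on the family $(p_\theta)$, $B$ and $r$, such that for all $n\ge1$, all $G_1,\dots,G_n$ and all $t\ge1$,*
$$\mathrm E_{f_0}\Pi_n\Big(f:K(f)>Ct^2\,\frac{R_n}n\Big)\le Ct^{-r}.\tag{3}$$
*Consequently, for $1\le q<r/2$ and a constant $C_q$ depending also on $q$,*
$$\mathrm E_{f_0}\int K(f)^q\,d\Pi_n(f)\le C_q\Big(\frac{1+A_n(f_0)+N_n}{n}\Big)^q.$$

The constants depend on the prior and the truth only through $B$, so both may change with $n$. The comparison with the concentration function is as follows.

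**Corollary 2** *We have $A_n(f_0)+N_n\le4n\psi_{f_0}^{-1}(n)^2$. Under the conditions of Theorem 1, for a prior that is not identically zero and $1\le q<r/2$,*
$$\mathrm E_{f_0}\int K(f)^q\,d\Pi_n(f)\le C\,\psi_{f_0}^{-1}(n)^{2q},$$
*where $C$ depends also on the prior and $q$, but not on $n$ or the design.*

For normal errors and $q=1$ this is the stronger of the two conclusions in Theorem 2 of Van der Vaart and Van Zanten (2011), with none of the three extra conditions.

### 2.2 Lower Bound

The effective dimension cannot be replaced by a quantity of smaller order.

**Theorem 3** *Under the conditions of Theorem 1, if $N_n>0$, then for a constant $C$ with the same dependencies,*
$$\mathrm E_{f_0}\Pi_n\Big(f:K(f)\ge e^{-CR_n/N_n}\,\frac{N_n}n\Big)\ge\frac12.$$
*In particular, the risk is of exact order $N_n/n$ whenever $1+A_n(f_0)\lesssim N_n$.*

For a fixed prior and a fixed $G$ with some $\lambda_j>0$, the last condition holds for all $f_0\in\mathbb H$. It also holds in probability when $f_0$ is drawn from the prior, because $\int A_n(f)\,d\Pi(f)=N_n$.

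### 2.3 Superquadratic Likelihoods

Conditions (L1) and (L2) imply $KL(p_0,p_b)\lesssim b^2$ (Lemma 8). Faster growth makes even boundedness of the risk fail.

**Theorem 4** *Assume (L3), and that $KL(p_a,p_b)$ is finite and continuous in $(a,b)$. Suppose that, for some $\rho\ge2$,*
$$KL(p_0,p_b)/|b|^\rho\to\infty$$
*as $b\to\infty$ or as $b\to-\infty$. Let the covariates be uniform on $[0,1]$. Then there exist a centered GP prior with continuous sample paths and an infinitely differentiable $f_0$ in its support, neither depending on $n$, such that*
$$\limsup_{n\to\infty}\mathrm E_{f_0}\int K(f)\,d\Pi_n(f)=\infty.$$
*If $\rho>2$, the sample paths can be taken Hölder of order $1/2-1/\rho$.*

Since $f_0$ lies in the support, $\psi_{f_0}^{-1}(n)\to0$ in this example. The theorem applies to Poisson responses with mean $e^\theta$, where $KL(p_0,p_b)=e^b-1-b$, and to variance regression with $N(0,e^\theta)$ responses. Together with Example 1, it shows that for errors with density proportional to $e^{-|x|^\rho}$, $\rho\ge1$, the risk bound of Corollary 2 holds for all continuous GP priors if and only if $\rho\le2$.

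## 3. Results for Concrete Priors

We now evaluate the bounds for two standard priors on $[0,1]^d$. The likelihood is any family for which (L1)–(L3) hold with a $B$ as in (2). We call the design *regular* if $G$ has a Lebesgue density bounded away from zero and infinity, uniformly in $n$. Constants may now depend on the prior, on $f_0$ and on these bounds.

### 3.1 Matérn Priors

The Matérn process of regularity $\alpha>0$ has spectral density $(1+\|\lambda\|^2)^{-\alpha-d/2}$. Its RKHS is $H^{\alpha+d/2}$, with an equivalent norm.

**Theorem 5** *For all $\alpha,\beta>0$ the risk is $O(n^{-2(\alpha\wedge\beta)/(2\alpha+d)})$ in each of the following cases:*

*(i) $f_0\in C^\beta\cap H^\beta$ and the design is arbitrary;*

*(ii) $f_0\in H^\beta$ is bounded and the design is regular.*

*In case (ii) this order is exact if $\beta\ge\alpha$.*

For normal errors, the rate in (ii) is the one obtained in probability by Rosa (2025). Here it holds for every likelihood of Example 1 and every moment of the loss.

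### 3.2 Squared Exponential Kernel

Let $\mathrm EW(x)W(x')=e^{-\|x-x'\|^2}$, and put $m_n=\log n/\log\log n$.

**Theorem 6** *Let the design be regular.*

*(i) If $f_0\in\mathbb H$, the risk is of exact order $m_n^d/n$, whereas $\psi_{f_0}^{-1}(n)^2\gtrsim m_n^d(\log n)/n$.*

*(ii) If $f_0\in H^\beta$ is bounded, with $\beta>0$, the risk is $O(m_n^{-2\beta})$.*

By (i), the gain over the concentration function can be strict. Part (ii) improves the bound $(\log n)^{-(\beta-d/2)}$ that Van der Vaart and Van Zanten (2011) derive for $\psi_{f_0}^{-1}(n)^2$ when $\beta>d/2$.

Their Theorem 10 states the contraction rate $(\log n)^{1/\kappa}/\sqrt n$ on classes of analytic functions with exponent $\kappa\ge1$. Taking $f_0=0$ in Theorem 3, with $N_n\asymp m_n^d$, shows that this logarithmic factor must be enlarged when $\kappa>2/d$.

## 4. Proofs

We use the following standard facts (see Van der Vaart and Van Zanten, 2008b; Ledoux and Talagrand, 1991). The $\xi_j$ are independent standard normal variables.

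**(G1)** $W$ is distributed as the almost surely uniformly convergent series $\sum_j\xi_je_j$. Its support is the uniform closure of $\mathbb H$. Under (2), $\|h\|_\infty\le B\|h\|_{\mathbb H}$.

**(G2)** If $0\le a_j\le1$, then $\sum_ja_j\xi_je_j$ also converges, and $\mathrm EF(\sum_ja_j\xi_je_j)\le\mathrm EF(W)$ for continuous convex $F\ge0$.

**(G3)** $\Pi(\|f-h\|_\infty\le\varepsilon)\ge e^{-\|h\|_{\mathbb H}^2/2}\,\Pi(\|f\|_\infty\le\varepsilon)$ for $h\in\mathbb H$.

**(G4)** If a continuous seminorm satisfies $\|h\|\le\|h\|_{\mathbb H}$ on $\mathbb H$, then $\mathrm P(\|W\|>\mathrm E\|W\|+x)\le e^{-x^2/2}$ for $x>0$.

### 4.1 Proof of Theorem 1

Write $R,N,D$ for $R_n,N_n,D_n$. Constants depend only on $(p_\theta)$, $B$ and $r$. Let $u_f$ be $f-f_0$ clipped to $[-1,1]$, let $s_0(x,y)=s(f_0(x),y)$, and define
$$\Delta_f(x,y)=\log\frac{p_{f_0(x)}(y)}{p_{f(x)}(y)},\qquad V_f=\sum_{i=1}^n\big(\Delta_f(Z_i)\big)_+1\{|f-f_0|(X_i)>1\},$$
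$$\|f\|_*^2=\inf_{h\in\mathbb H}\big(\|h\|_{\mathbb H}^2+n\|f-h\|_2^2+R\|f-h\|_\infty^2\big).$$
Then $\|\cdot\|_*$ is a continuous seminorm on $C(\mathcal X)$, with $\|h\|_*\le\|h\|_{\mathbb H}$ and $A_n(f)\le\|f\|_*^2$.

The first half of the proof controls the size of a posterior draw, its clipped error, and its loss at those data points where it is far from $f_0$.

**Proposition 7** *Let $\Xi_f=\|f\|_*^2+n\|u_f\|_2^2+V_f$. There is a constant $C_0\ge1$ such that $\mathrm E_{f_0}\Pi_n(\Xi_f>C_0tR)\lesssim t^{-r}$ for $t\ge1$.*

The second half (Lemmas 11 and 12) transfers this control to a new observation.

We start with a Gaussian identity. Let $h_{\mu,a}$ attain the minimum in $A_\mu(a)$, and let $W^\mu=\sum_j(1+\mu\lambda_j)^{-1/2}\xi_je_j$. Completing the square in each $\xi_j$ gives, for measurable $F\ge0$,
$$\mathrm E\,F(W)e^{-\mu\|W-a\|_2^2/2}=e^{-D_\mu-A_\mu(a)/2}\,\mathrm EF(h_{\mu,a}+W^\mu).\tag{4}$$
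Let $Q_a$ be the law of $h_{n,a}+W^n$. Since $n\mathrm E\|W^n\|_2^2=N$,
$$n\int\|g-a\|_2^2\,dQ_a(g)\le A_n(a)+N.\tag{5}$$
By (4), $dQ_a/d\Pi\le e^{D+A_n(a)/2}$. Jensen's inequality therefore gives, for $Q_a$-integrable $F$,
$$\int F\,dQ_a\le\log\int e^F\,d\Pi+D+A_n(a)/2.\tag{6}$$
The term $D$ can be of larger order than $R$. It will cancel, as in the localization method of Catoni (2007), which Flynn (2025) applied to normal likelihoods.

**Lemma 8** *For $|a|\le B$ and $b\in\mathbb R$, the function $\Delta=\log(p_a/p_b)$ satisfies*
$$|\Delta(y)|\le2L|a-b|\big(s(a,y)\wedge s(b,y)\big)+L^2(a-b)^2,\qquad KL(p_a,p_b)\lesssim(a-b)^2.$$

**Proof** The first bound follows from $\Delta=s(b,\cdot)^2-s(a,\cdot)^2$. With (L2) it gives the second when $|a-b|\ge1$. Otherwise, use $x-1+e^{-x}\le\frac12x^2(1+e^{-x})$ to get
$$KL(p_a,p_b)=\mathrm E_a(\Delta-1+e^{-\Delta})\le\tfrac12\mathrm E_a\Delta^2+\tfrac12\mathrm E_b\Delta^2,$$
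and apply the first bound and (L2) at both $a$ and $b$. ■

The next lemma makes the cancellation possible. It says that clipping the error raises the Gaussian integral (4) by at most a factor $e^{CR}$ above $e^{-D_\mu}$.

**Lemma 9** *For every $\gamma>0$, with $C$ independent of $\gamma$,*
$$\int\exp\big(\|f\|_*^2/16-\gamma n\|u_f\|_2^2\big)\,d\Pi(f)\le\gamma^{-N/2}e^{-D+CR}.$$

**Proof** Take $h=\sum_{j:n\lambda_j>1}\xi_je_j$ in the definition of $\|W\|_*$. By (G2),
$$\mathrm E\|W\|_*^2\le\sum_j(n\lambda_j\wedge1)+RB^2\le2N+RB^2.$$
By (G4), $\mathrm E\exp\big((\|W\|_*-\mathrm E\|W\|_*)_+^2/4\big)\le2$. Hence
$$\mathrm Ee^{\|W\|_*^2/8}\le e^{CR}.\tag{7}$$

Write $W=(W_1+W_2)/\sqrt2$ for independent copies $W_1,W_2$, and put $c=\sqrt2W_1$. Then $c-W=(W_1-W_2)/\sqrt2$ has law $\Pi$ and is independent of $W$. So the event $\mathcal E=\{\|W-c\|_\infty\le2B\}$ is independent of $W$ and has probability at least $3/4$.

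Define $\tilde c(x)=f_0(x)$ if $|c(x)-f_0(x)|\le2B+1$, and $\tilde c(x)=c(x)$ otherwise. Put $M=4B+1$. On $\mathcal E$ we have $|W-f_0|\le M$ in the first case, while $|u_W|=1$ and $|W-c|\le M$ in the second. Thus $|u_W|\ge|W-\tilde c|/M$ everywhere, and on $\mathcal E$
$$\gamma n\|u_W\|_2^2\ge\frac\mu2\|W_2-a\|_2^2,\qquad\mu=\frac{\gamma n}{M^2},\quad a=\sqrt2\,\tilde c-W_1.$$
The function $a$ depends only on $W_1$. Since $\|W\|_*^2\le\|W_1\|_*^2+\|W_2\|_*^2$, the integral in the lemma is at most
$$\frac43\,\mathrm E\Big[e^{\|W_1\|_*^2/16}\,\mathrm E\big(e^{\|W_2\|_*^2/16-\mu\|W_2-a\|_2^2/2}\,\big|\,W_1\big)\Big].$$
Apply (4) to the inner expectation, and use $\|h_{\mu,a}+W^\mu\|_*^2\le2A_\mu(a)+2\|W^\mu\|_*^2$. By (G2) and (7), the display is at most $e^{-D_\mu+CR}$.

Finally, $D_\mu$ is a convex function of $\log\mu$, with derivative $N/2$ at $\mu=n$. Hence $D_\mu\ge D+(N/2)\log(\gamma/M^2)$. ■

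**Lemma 10** *For $t\ge1$ there is an event $\mathcal A_t$ with $\mathrm P_{f_0}(\mathcal A_t^c)\lesssim t^{-r}$ such that, for every measurable function $F\ge0$ of $f$ and the data,*
$$\mathrm E_{f_0}1_{\mathcal A_t}\int F\,d\Pi_n\le e^{D+CtR}\int\mathrm E_fF\,d\Pi(f).$$

**Proof** Put $\bar\Delta=\int\Delta_g\,dQ_{f_0}(g)$ and $v(x)=\int(g-f_0)^2(x)\,dQ_{f_0}(g)$. By (5), $n\int v\,dG\le R$. Since $\|h_{n,f_0}\|_\infty\le B\sqrt R$, also $v\le5B^2R$. Lemma 8 gives
$$\sum_i\mathrm E_{f_0}\bar\Delta(Z_i)\lesssim R,\qquad|\bar\Delta|\lesssim s_0\sqrt v+v\lesssim(1+s_0)\sqrt{Rv}.$$
For $k\in\{2,r\}$ it follows from (L2) that
$$\sum_i\mathrm E_{f_0}|\bar\Delta(Z_i)|^k\lesssim R^{k/2}\,n\int v^{k/2}\,dG\lesssim R^k.$$
Rosenthal's inequality bounds the $r$th absolute central moment of a sum of independent variables $\zeta_i$ by a multiple of $(\sum\mathrm E\zeta_i^2)^{r/2}+\sum\mathrm E|\zeta_i|^r$. Here this is $O(R^r)$. By Markov's inequality, the event $\mathcal A_t=\{\sum_i\bar\Delta(Z_i)\le CtR\}$ has the required probability if $C$ is large enough.

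On $\mathcal A_t$, inequality (6) gives $\int e^{-\sum_i\Delta_g(Z_i)}d\Pi(g)\ge e^{-D-CtR}$. The assertion follows from Bayes' formula, Fubini's theorem and the identity $\mathrm E_{f_0}Fe^{-\sum_i\Delta_f(Z_i)}=\mathrm E_fF$. ■

**Proof of Proposition 7** Let $d_f=\tau\circ f-\tau\circ f_0$. By (L3) there is $c_1\in(0,1]$ such that, pointwise,
$$u_fd_f\ge c_1u_f^2,\qquad|d_f|\le C|u_f|.\tag{8}$$
For $g\in C(\mathcal X)$ put
$$S_g=\sum_iu_g(X_i)\big(T(Y_i)-\tau(f_0(X_i))\big),$$
and let $\eta=c_1/24$. Because $e^x\le1+x+x^2$ for $|x|\le1$,
$$\mathrm E_fe^{\pm\eta S_g}\le\exp\big(\pm\eta n\langle u_g,d_f\rangle+\eta^2n\|u_g\|_2^2\big),\tag{9}$$
with the inner product of $L_2(G)$.

Use (9) with $f=f_0$, Lemma 9 with $\gamma=\eta^2$, and Markov's inequality. They give an event $\mathcal B_t$ of $\mathrm P_{f_0}$-probability at least $1-e^{-t}$ on which
$$\int e^{\eta S_g-2\eta^2n\|u_g\|_2^2}\,d\Pi(g)\le e^{-D+CtR}.$$
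By (6), on $\mathcal B_t$ and for all $f$ simultaneously,
$$\int\big(\eta S_g-2\eta^2n\|u_g\|_2^2\big)\,dQ_f(g)\le CtR+\|f\|_*^2/2.\tag{10}$$

Define
$$U_f=\int\big(-\eta S_g+\eta n\langle u_g,d_f\rangle-\eta^2n\|u_g\|_2^2\big)\,dQ_f(g).$$
By (9) and Jensen's inequality, $\mathrm E_fe^{U_f}\le1$. From (8) and $|u_g-u_f|\le|g-f|$,
$$\eta u_gd_f-3\eta^2u_g^2\ge(\eta c_1/2-6\eta^2)u_f^2-C(g-f)^2=6\eta^2u_f^2-C(g-f)^2.$$
Combining this with (10) and (5), we find $C_1\ge1$ such that on $\mathcal B_t$
$$U_f\ge6\eta^2n\|u_f\|_2^2-C_1\big(\|f\|_*^2+tR\big).\tag{11}$$

Next, $\mathrm E_f\big(e^{(\Delta_f(Z_i))_+}\mid X_i=x\big)=\int p_{f(x)}\vee p_{f_0(x)}\le2$. Therefore
$$\mathrm E_fe^{V_f}\le\prod_i\big(1+G_i(|f-f_0|>1)\big)\le e^{n\|u_f\|_2^2}.$$
Put $a=1/(32C_1)$ and $b=2\eta^2a\le1/32$. Since $a+b\le1$, Hölder's inequality shows that $J_f=aU_f+b(V_f-n\|u_f\|_2^2)$ satisfies $\mathrm E_fe^{J_f}\le1$. By (11), on $\mathcal B_t$,
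$$b\,\Xi_f\le J_f+\|f\|_*^2/16-bn\|u_f\|_2^2+tR.$$
Lemmas 10 and 9 now yield
$$\mathrm E_{f_0}1_{\mathcal A_t\cap\mathcal B_t}\int e^{b\Xi_f}\,d\Pi_n(f)\le e^{D+CtR}\int e^{\|f\|_*^2/16-bn\|u_f\|_2^2}\,d\Pi(f)\le e^{C'tR}.$$
With $C_0=(C'+1)/b$, Markov's inequality bounds $\mathrm E_{f_0}\Pi_n(\Xi_f>C_0tR)$ by $\mathrm P_{f_0}(\mathcal A_t^c)+2e^{-t}$. ■

To pass to a new observation we approximate $\mathbb H_1$ uniformly at all scales $\varepsilon_k=2^{-k}B$. Using a separate net at each scale would cost a logarithmic factor. The following lemma avoids this loss. It is a form of Talagrand's ellipsoid theorem (Talagrand, 2005, Section 3.1), combined with the dual Sudakov inequality (Ledoux and Talagrand, 1991, Section 3.3). We include a proof based on the same ideas.

**Lemma 11** *There is a countable set of words $w$, each with a level $k(w)\ge1$, a function $c_w\in\mathbb H$ and a cost $l(w)>0$, such that $\sum_we^{-l(w)}\le1$ and the following holds. For each $h\in\mathbb H_1$ there are words $w_k$ of level $k=1,2,\dots$ with*
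$$\|h-c_{w_k}\|_\infty\le2\varepsilon_k,\qquad\sum_{k\ge1}4^{-k}l(w_k)\le60.$$

**Proof** Suppose points $g_i\in\varrho\mathbb H_1$ are more than $\varepsilon$ apart in the uniform norm. The balls of radius $2B$ around the points $4Bg_i/\varepsilon$ are disjoint. By (G3) each has prior mass at least $\frac34e^{-8B^2\varrho^2/\varepsilon^2}$. Hence, for integers $k,m\ge1$, the set $2^{-k}\sqrt m\,\mathbb H_1$ has an $\varepsilon_k$-net $\mathcal N_{k,m}\subset\mathbb H$ with at most $2e^{8m}$ elements.

A word of level $k$ is a sequence $(m_i,g_i)_{i\le k}$ with $m_i\ge1$ and $g_i\in\mathcal N_{i,m_i}$. Its cost is $10\sum_{i\le k}m_i$. Since $\sum_{m\ge1}2e^{8m-10m}<1/2$, we have $\sum_we^{-l(w)}\le\sum_{k\ge1}2^{-k}=1$.

The function of a word is defined recursively from $c_0=0$. Let $a_i$ be the element of least $\mathbb H$-norm in the closed convex set
$$\mathcal K_i=\{g\in\mathbb H:\|g-c_{i-1}\|_\infty\le5\varepsilon_i\},$$
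put $c_i=a_i+g_i$, and let $c_w=c_k$.

Fix $h\in\mathbb H_1$. For $k\in\mathbb Z$, let $h_k$ have least $\mathbb H$-norm subject to $\|h_k-h\|_\infty\le\varepsilon_k$. The numbers $I_k=\|h_k\|_{\mathbb H}^2$ lie in $[0,1]$ and are nondecreasing in $k$.

Suppose $k-1$ letters have been chosen with $\|h-c_{k-1}\|_\infty\le4\varepsilon_k$, which is true for $k=1$. Then $h_k\in\mathcal K_k$ and $\|a_k-h\|_\infty\le9\varepsilon_k\le\varepsilon_{k-4}$. Minimality of $a_k$ gives $\langle a_k,h_k-a_k\rangle_{\mathbb H}\ge0$, so
$$\|h_k-a_k\|_{\mathbb H}^2\le I_k-\|a_k\|_{\mathbb H}^2\le I_k-I_{k-4}.$$
Take $m_k=\lfloor4^k(I_k-I_{k-4})\rfloor+1$, and choose $g_k\in\mathcal N_{k,m_k}$ within $\varepsilon_k$ of $h_k-a_k$. Then $\|h-c_k\|_\infty\le2\varepsilon_k=4\varepsilon_{k+1}$, and the construction continues. The differences $I_k-I_{k-4}$ sum to at most 4, whence
$$\sum_k4^{-k}l(w_k)=\frac{40}3\sum_k4^{-k}m_k\le\frac{40}3\Big(4+\frac13\Big)<60.\qquad■$$

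The next lemma is an optimistic rate in the sense of Srebro et al. (2010). Sample boundedness of the prior allows it to be free of logarithmic factors. Let $P$ be the average of the laws of the $Z_i$ under $f_0$.

**Lemma 12** *Let $\chi(\theta,x,y)\ge0$ be measurable and 1-Lipschitz in $\theta$, with $\chi(0,x,y)\le B$. Put $\chi_h(x,y)=\chi(h(x),x,y)$. For $t\ge1$, outside an event of probability at most $e^{-t}$,*
$$n\int\chi_h^2\,dP\lesssim\sum_{i=1}^n\chi_h^2(Z_i)+B^2t\qquad\text{for all }h\in\mathbb H_1.$$

**Proof** For any measurable set $S$,
$$\mathrm Ee^{-\sum_i1_S(Z_i)}\le e^{-(1-1/e)nP(S)}\le e^{-nP(S)/2}.$$
Apply this to $S_w=\{\chi_{c_w}>4\varepsilon_{k(w)}\}$. By Markov's inequality and a union bound, outside an event of probability at most $e^{-t}$,
$$nP(S_w)\le2\sum_i1_{S_w}(Z_i)+2l(w)+2t\qquad\text{for all }w.$$
For the words attached to $h$ we have $\{\chi_h>6\varepsilon_k\}\subset S_{w_k}\subset\{\chi_h>2\varepsilon_k\}$. Furthermore $\chi_h\le2B$, and for $0\le x\le2B$,
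$$x^2\le144\sum_{k\ge1}\varepsilon_k^21\{x>6\varepsilon_k\},\qquad\sum_{k\ge1}\varepsilon_k^21\{x>2\varepsilon_k\}\le x^2/3.$$
Multiplying the inequality for $w_k$ by $144\varepsilon_k^2$ and summing over $k$ gives
$$n\int\chi_h^2\,dP\le96\sum_i\chi_h^2(Z_i)+288B^2(60+t/3).\qquad■$$

**Proof of Theorem 1** Fix $t\ge1$, put $\delta=\sqrt{2C_0t}$, and define
$$\chi(\theta,x,y)=\big(s(\theta,y)-s_0(x,y)-L(\delta+1)\big)_+.$$
The function $\chi(\delta\sqrt R\,\theta,x,y)/(L\delta\sqrt R)$ satisfies the conditions of Lemma 12. So, outside an event of probability at most $e^{-t}$,
$$n\int\chi_h^2\,dP\lesssim\sum_i\chi_h^2(Z_i)+t^2R\qquad\text{whenever }\|h\|_{\mathbb H}\le\delta\sqrt R.\tag{12}$$

Suppose that (12) holds and $\Xi_f\le C_0tR$. By the definition of $\|f\|_*$, there is an $h$ with $\|h\|_{\mathbb H}\le\delta\sqrt R$ and $\|f-h\|_\infty\le\delta$. Write $s_f(x,y)=s(f(x),y)$.

Where $\chi_h>0$ we have $s_f-s_0\ge\chi_h+L>L$. At such points $|f-f_0|>1$ by (L1), and $\Delta_f=s_f^2-s_0^2\ge(s_f-s_0)^2\ge\chi_h^2$. Consequently
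$$\sum_i\chi_h^2(Z_i)\le V_f.$$

Now split the integral $K(f)=\int\Delta_f\,dP$. By Lemma 8, the set $\{|f-f_0|\le1\}$ contributes at most a multiple of $\|u_f\|_2^2$. Its complement has $G$-measure at most $\|u_f\|_2^2$, and there we use
$$\Delta_f\le s_f^2\le\big(\chi_h+s_0+L(2\delta+1)\big)^2.$$
With (L2) and (12) this gives
$$nK(f)\lesssim\delta^2n\|u_f\|_2^2+n\int\chi_h^2\,dP\lesssim t\,n\|u_f\|_2^2+V_f+t^2R\lesssim t^2R.$$
Proposition 7 now implies (3). The moment bound follows by integrating the tail. ■

### 4.2 Proofs of Corollary 2 and Theorem 3

**Proof of Corollary 2** By (4) with $a=0$ and $F=1$, we have $e^{-D_n}\ge e^{-n\varepsilon^2/2}\Pi(\|f\|_\infty<\varepsilon)$. Since $x/(1+x)\le\log(1+x)$,
$$N_n\le2D_n\le n\varepsilon^2+2\phi_0(\varepsilon).\tag{13}$$
Also $A_n(f_0)\le n\varepsilon^2+\phi_{f_0}(\varepsilon)-\phi_0(\varepsilon)$. Adding these bounds gives $A_n(f_0)+N_n\le4n\varepsilon^2$ for every $\varepsilon>\psi_{f_0}^{-1}(n)$, which proves the first claim.

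Because $\phi_{f_0}\ge\phi_0$ and $\phi_0$ is nonincreasing, $n\psi_{f_0}^{-1}(n)^2\ge\psi_0^{-1}(1)^2>0$. This absorbs the term 1 in $R_n$, and Theorem 1 gives the second claim. ■

**Proof of Theorem 3** Fix a constant $t$ such that $\mathrm P_{f_0}(\mathcal A_t^c)\le1/4$. By Lemmas 10 and 9, for every $\gamma>0$,
$$\mathrm E_{f_0}1_{\mathcal A_t}\Pi_n\big(n\|u_f\|_2^2\le N/\gamma\big)\le e^{D+CR+N}\int e^{-\gamma n\|u_f\|_2^2}\,d\Pi(f)\le\gamma^{-N/2}e^{C'R}.$$
For $\gamma=e^{2(C'+2)R/N}$ the right side is $e^{-2R}<1/4$. Pinsker's inequality and (8) give $K(f)\ge2\|d_f\|_2^2\ge2c_1^2\|u_f\|_2^2$. The factor $2c_1^2$ can be absorbed into $e^{-CR/N}$, since $R\ge N$. ■

### 4.3 Proof of Theorem 4

The prior will tie a wide bump, which the data identify, to a narrow spike, which the design often misses. We treat $b\to\infty$. For $b\to-\infty$, change the sign of the spikes.

Put $\alpha=1/2-1/\rho$. For $j\ge1$ let $\varphi_j\ge0$ be smooth, nonzero and supported in the left half of $(2^{-j},2^{1-j})$, with $C^j$-norm at most $2^{-j}$. Let $\zeta_j$ be a trapezoidal function supported on an interval of length $1/n_j$ in the right half, equal to 1 on its middle third. For independent standard normal $\xi_j,\xi_j'$ define
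$$f_0=\sum_j\varphi_j,\qquad W=\sum_j\Big(\frac{M_j}{\sqrt{n_j}}\,\xi_j\varphi_j+2^{-j}n_j^{-\alpha}(\xi_j+\xi_j')\zeta_j\Big).$$
The constants $M_j>0$ and the increasing integers $n_j>M_j^2\vee2^{j+1}$ are chosen below.

The function $f_0$ is infinitely differentiable. The series for $W$ converges absolutely, almost surely, in the $\alpha$-Hölder norm (the uniform norm if $\alpha=0$). Its RKHS contains every $\zeta_j$ and every $\varphi_j$, so $f_0$ is in the support.

Fix $j$. Consider the auxiliary model $g_\vartheta=f_0+(\vartheta-1)\varphi_j$ with prior $\vartheta\sim N(0,M_j^2/n)$ and posterior $\tilde\Pi_n$. We use the argument of Schwartz (1965) to choose $M_j$ such that
$$\mathrm E_{f_0}\tilde\Pi_n(\vartheta\le1/2)\to0\qquad\text{as }n\to\infty.\tag{14}$$
By (L3), the mean of $n^{-1}\sum_iT(Y_i)$ is strictly increasing in $\vartheta$. Hoeffding's inequality gives a test of $\vartheta=1$ against $\vartheta\le1/2$ with both error probabilities at most $e^{-4cn}$, for some $c=c_j>0$. Choose $\eta\in(0,1)$ such that $K(g_\vartheta)\le c$ for $|\vartheta-1|\le\eta$, and put $M_j^2=2/c$.

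For large $n$ the prior density is at least $e^{-cn}/(2\eta)$ on $[1-\eta,1+\eta]$. Apply Jensen's inequality for the uniform distribution on this interval, followed by the law of large numbers. This shows that the integrated likelihood ratio exceeds $e^{-3cn}$ with probability tending to one. Hence the left side of (14) is at most $o(1)+e^{-4cn}+e^{-cn}$.

Return to the prior $W$, with $n=n_j$. With probability $(1-1/n)^n\ge1/4$, no covariate falls in the support of $\zeta_j$. The summands of $W$ are independent and have disjoint supports. So on this event the variable $\vartheta=M_j\xi_j/\sqrt n$ has posterior $\tilde\Pi_n$, while $\xi_j'$ remains standard normal and independent of it.

By (14), if $n$ is large, then with joint probability at least $1/10$ over data and posterior we have $\vartheta>1/2$ and $\xi_j'>0$. In that case
$$f\ge b_n:=\frac{n^{1/\rho}}{2^{j+1}M_j}$$
on an interval of length $1/(3n)$ where $f_0=0$. The risk at sample size $n=n_j$ is therefore at least
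$$\frac1{30n}\inf_{b\ge b_n}KL(p_0,p_b).$$
For fixed $j$ this tends to infinity with $n$, and the argument does not involve $M_i$ or $n_i$ for $i\ne j$. Choose $n_j$ so large that it exceeds $j$. ■

### 4.4 Proofs for Section 3

We use two facts about the eigenvalues. By the min-max principle, if $\|h\|_{\mathbb H}^2\le\mu\|h\|_2^2$ on a $k$-dimensional subspace of $\mathbb H$, then at least $k$ of the $\lambda_j$ are at least $1/\mu$. By concavity of $x\mapsto nx/(1+nx)$, every orthonormal basis $(\tilde e_k)$ of $\mathbb H$ satisfies
$$N_n\le\sum_k\big(n\|\tilde e_k\|_2^2\wedge1\big).\tag{15}$$

**Proof of Theorem 5** The smoothness classes are nested, so we may assume $\beta\le\alpha$. Lemmas 3 and 4 of Van der Vaart and Van Zanten (2011) state that $\phi_0(\varepsilon)\lesssim\varepsilon^{-d/\alpha}$ and, for $f_0\in C^\beta\cap H^\beta$ and $\varepsilon<1$,
$$\phi_{f_0}(\varepsilon)-\phi_0(\varepsilon)\lesssim\varepsilon^{-(2\alpha+d-2\beta)/\beta}.$$
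Part (i) follows from Corollary 2.

Put $m=n^{1/(2\alpha+d)}$. By (13), $N_n\lesssim m^d$. For (ii), extend $f_0$ to an element of $H^\beta(\mathbb R^d)$, and let $h$ be obtained by discarding the frequencies of norm above $m$. Then $\|h-f_0\|_2^2\lesssim m^{-2\beta}$ and $\|h\|_{\mathbb H}^2\lesssim m^{2\alpha+d-2\beta}$. Thus $R_n\lesssim nm^{-2\beta}$, and Theorem 1 applies.

A 1-periodic trigonometric polynomial $h$ of degree at most $k\ge1$, extended by a fixed smooth cutoff, satisfies $\|h\|_{\mathbb H}^2\lesssim k^{2\alpha+d}\|h\|_2^2$. Taking $k$ a small multiple of $m$ gives $N_n\gtrsim m^d$. For $\beta=\alpha$ we then have $R_n\asymp N_n$, and Theorem 3 applies. ■

**Proof of Theorem 6** The functions
$$\tilde e_k(x)=\sqrt{2^{|k|}/k!}\;x^ke^{-\|x\|^2},\qquad k\in\mathbb N_0^d,$$
form an orthonormal basis of $\mathbb H$ (Steinwart et al., 2006). On the cube, $\sum_{|k|=l}\tilde e_k^2\le(2d)^l/l!$. The terms with $|k|>2m_n$ therefore contribute at most $n^{-1+o(1)}$ to (15), and $N_n\lesssim m_n^d$.

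Let $\pi=\sum_ka_kx^k$ be a polynomial of total degree at most $m=\lfloor m_n/2\rfloor$. The coefficients of the Legendre polynomials grow at most exponentially in the degree, so expanding $\pi$ in their tensor products gives $\sum_ka_k^2\le C^m\|\pi\|_2^2$. Hence $h=\pi e^{-\|x\|^2}$ satisfies
$$\|h\|_{\mathbb H}^2\le C^m\,m!\,\|h\|_2^2=n^{1/2+o(1)}\|h\|_2^2.\tag{16}$$
For large $n$, at least a multiple of $m_n^d$ eigenvalues thus exceed $n^{-2/3}$. It follows that $N_n\asymp m_n^d$ and $D_n\gtrsim m_n^d\log n$.

If $f_0\in\mathbb H$, then $A_n(f_0)\le\|f_0\|_{\mathbb H}^2$, so Theorems 1 and 3 give the order of the risk. By (13), $2D_n\le3n\psi_{f_0}^{-1}(n)^2$, which completes (i).

For (ii), $f_0e^{\|x\|^2}$ belongs to $H^\beta$. It is therefore within $L_2$-distance $O(m^{-\beta})$ of a polynomial of total degree at most $m$ (Canuto and Quarteroni, 1982). By (16), $A_n(f_0)\lesssim nm^{-2\beta}+n^{1/2+o(1)}$, and Theorem 1 applies. ■
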